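\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pv}{p_{\mathrm{VBC}}}
\newcommand{\Pv}{P_{\mathrm{VBC}}}

\begin{document}

\title{\bf Consistency of the Variational Bayes Criterion for General Links and Growing Model Spaces, and Its Failure under Gaussian Latent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variational Bayes criterion (VBC) of Zens and Steel is known to select the true latent Gaussian regression model when the number of covariates is fixed and each observation confines its latent variable to an interval. We remove both restrictions. With the optimal mean-field latent factors, the VBC probability of the true model tends to one for every deterministic or stochastic link that satisfies an identifiability condition. The link need not be smooth or log-concave, the latent variance may be unknown, and the number of covariates may grow exponentially in a power of the sample size $n$. The true model may contain $\sqrt n$ covariates up to logarithmic factors, and this exponent is optimal under the original priors. We also show that the optimal factors cannot be replaced by Gaussian ones. In Poisson log-normal regression with Gaussian factors, the VBC omits a relevant covariate on an open set of parameters whenever one covariate has a nonlinear regression on the others.
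\end{abstract}

\section{Introduction}

Many models for binary, censored and count data are built on a latent regression
\begin{equation}\label{eq:model}
z_i=\alpha+x_i^\top\beta+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2),\qquad i=1,\dots,n,
\end{equation}
in which the response $y_i$ is generated from $z_i$ through a known link $p(y_i\mid z_i)$. Comparing subsets of the $p$ covariates requires marginal likelihoods, which rarely have a closed form. Zens and Steel (2025) insert a mean-field approximation $q(z)q(\theta)$, with $\theta$ the regression parameters, into Chib's identity. Evaluation at the variational means gives
\begin{equation}\label{eq:vbc}
\pv(y)=\frac{p(y\mid\hat z)\,p(\hat z\mid\hat\theta)\,p(\hat\theta)}{q(\hat z)\,q(\hat\theta)},
\end{equation}
and $-2\log\pv(y)$ is their variational Bayes criterion (VBC).

Their main result, Proposition 1 of that paper, states that the VBC is consistent over a fixed finite set of models. It rests on five conditions. Condition (i) is classical regularity, including a compact parameter space. Conditions (ii)--(iv) require $q(\theta)$ to be asymptotically normal and to contract around the right point at rate $n^{-1/2}$. Condition (v) requires $p(y\mid\hat z)p(\hat z\mid\hat\theta)/q(\hat z)=p(y\mid\hat\theta)$, at least asymptotically. The revised version (Zens, Steel and Szab\'o, 2026) verifies conditions of this kind for probit, tobit and STAR (transformation and rounding) models with a fixed number of bounded covariates. Two questions remain. Does consistency hold when $p$ is comparable to $n$? And does it hold for stochastic links such as the Poisson log-normal (PLN) model, where both versions use Gaussian factors $q(z_i)$ and rely on simulation evidence?

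We answer both questions. First, we prove consistency for model \eqref{eq:model} with a general link and with $p$ possibly far larger than $n$. Conditions (i)--(v) are replaced by explicit conditions on the link, the design and the true coefficients. The conclusion is also stronger, since all false models together receive vanishing probability. Second, we show that the permitted size of the true model is essentially the largest possible under the original priors. Third, we prove that the VBC and the evidence lower bound (ELBO) are both inconsistent in the PLN model once $q(z_i)$ is forced to be Gaussian.

Sec.~\ref{sec:general} states the consistency result and reviews related work. Sec.~\ref{sec:illus} verifies the condition on the link in examples. Sec.~\ref{sec:gauss} treats Gaussian factors, and Sec.~\ref{sec:disc} concludes. The supplementary material contains all proofs.

\section{Variational Integrated Likelihoods for General Links}\label{sec:general}

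\subsection{Model and Prior Setup}

The link is any Markov kernel from $z_i$ to $y_i$, the same for all $i$ and $n$. We read $p(y\mid z)\,dz$ as a measure in $z$, which is a point mass when $y$ reveals $z$. By disintegration, every kernel can be written in this way. With $\phi(\cdot\,;\eta,\xi)$ the $\mathcal N(\eta,\xi)$ density, one observation has density
\[
f(y\mid\eta,\tau)=\int\phi(z;\eta,1/\tau)\,p(y\mid z)\,dz .
\]
Put $\tau=\sigma^{-2}$, $\theta=(\alpha,\beta,\tau)$, $\eta_i=\alpha+x_i^\top\beta$ and $\ell(\theta)=\sum_i\log f(y_i\mid\eta_i,\tau)$. If the variance is known, the coordinate $\tau$ is held fixed throughout. The design matrix $X$ is non-random with centered columns, and $w_i=(1,x_i^\top)^\top$.

For $S\subseteq\{1,\dots,p\}$, model $\M_S$ has parameter space $\Theta_S=\{\theta:\beta_j=0\text{ for }j\notin S\}$. Its priors are
\[
p(\alpha)\propto1,\qquad p(\sigma^2)\propto\sigma^{\nu-2},\qquad
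\beta_S\mid\sigma^2\sim\mathcal N\big(0,n\sigma^2(X_S^\top X_S)^{-1}\big).
\]
We allow $\nu=0$ and $\nu=1$, the choices of the original and the revised paper. Models with rank-deficient $X_S$ are excluded. On the others we take
\begin{equation}\label{eq:prior}
P(\M_S)\propto\Gamma(1+|S|)\,\Gamma(v+p-|S|)\,(np)^{-\kappa|S|}\,\mathbf 1\{|S|\le\bar k\},
\end{equation}
where $v_0\le v\le p$ for a fixed $v_0>0$. For $\kappa=0$ this is the beta-binomial prior used by Zens and Steel, truncated at size $\bar k$. For $\kappa>0$ it is a complexity prior.

\subsection{Variational Posterior}

We use the mean-field family $q(z)q(\alpha)q(\beta)q(\sigma^2)$ with no parametric restriction on any factor, fitted by coordinate ascent (CAVI). Define
\begin{equation}\label{eq:J}
J(\theta)=\ell(\theta)-\frac{\tau\|X\beta\|^2}{2n}-\frac{1+\nu}{2}\log\tau .
\end{equation}

\begin{proposition}[Form of the criterion for every link]\label{prop:form}
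The CAVI fixed points of $\M_S$ correspond to the stationary points of $J$ on $\Theta_S$ through $\hat\theta=(\E_q\alpha,\E_q\beta,\E_q\sigma^{-2})$. At a fixed point,
\begin{equation}\label{eq:qz}
q(z_i)\propto p(y_i\mid z_i)\,\phi(z_i;\hat\eta_i,1/\hat\tau),
\end{equation}
so condition (v) holds exactly at $\hat\theta$. The difference $\mathrm{ELBO}-J(\hat\theta)$ depends only on $n$ and $|S|$. Both the ELBO and $\log\pv(y\mid\M_S)$ have the form
\begin{equation}\label{eq:form}
J(\hat\theta)-\frac{|S|}{2}\log n+c_n+O(1),
\end{equation}
where $c_n$ is common to all models and the remainder is bounded by an absolute constant. This holds whether \eqref{eq:vbc} is evaluated at $\sigma^2=\E_q\sigma^2$ or at $\sigma^2=1/\hat\tau$.
\end{proposition}

\begin{proof}
See Sec.~\ref{s:form}.
\end{proof}

The factor $p(y\mid\hat z)$ in \eqref{eq:vbc} cancels against the same factor in $q(\hat z)$, and we read the ratio after this cancellation. For a stochastic link, using \eqref{eq:qz} requires its normalizing constant and first two moments, which are one-dimensional integrals.

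A general link may have several fixed points or none, so a convention is needed. In place of a compact parameter space, fix any $A\ge1$ and let
\[
B_n=\{\theta:\|(\alpha,\beta)\|\le n^A,\ n^{-A}\le\tau\le n^A\}.
\]
The fit $\hat\theta_S$ is the fixed point in $B_n$ with the largest ELBO. A model with no fixed point in $B_n$ receives weight zero. Model probabilities are $\Pv(S\mid y)\propto P(\M_S)\,\pv(y\mid\M_S)$.

\subsection{Asymptotic Behavior and Model Selection Consistency}

Let $\theta^*$ be the true parameter and $S^*$ the support of $\beta^*$. Write
\[
p^*=|S^*|,\qquad d=p^*+2,\qquad L=\log(np),\qquad \beta_{\min}=\min_{j\in S^*}|\beta_j^*|,
\]
with $\beta_{\min}=\infty$ if $S^*$ is empty. The design, $p$, $\alpha^*$ and $\beta^*$ may change with $n$. Let $h^2(f,f')=1-\int\sqrt{ff'}$ be the squared Hellinger distance. We use three conditions, with fixed constants $c_0,C_0>0$.

\begin{itemize}
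\item[(L)] \emph{Link.} For each $\bar\eta<\infty$ there is $c>0$ such that, for all $|\eta_0|\le\bar\eta$ and all $(\eta,\tau)$,
\[
h^2\big(f(\cdot\mid\eta,\tau),f(\cdot\mid\eta_0,\tau^*)\big)\ge c\min\{1,(\eta-\eta_0)^2+(\tau-\tau^*)^2\}.
\]
\item[(P)] \emph{Parameters.} $\tau^*$ is fixed, $\|(\alpha^*,\beta^*)\|\le C_0$, and $dL\log^2n=o(\sqrt n)$.
\item[(X)] \emph{Design, of order $k_0\ge3d$.} Let $u\in\R^{1+p}$ be a unit vector. If $u$ has at most $3d$ nonzero slope entries, then $\sum_i(w_i^\top u)^4\le C_0n$. If it has at most $k_0$, then $|w_i^\top u|\ge c_0$ for at least $c_0n$ indices $i$.
\end{itemize}

Condition (L) is a quantitative form of identifiability. Condition (X) holds for fixed $p$ and bounded covariates with nonsingular limiting covariance, by the Paley--Zygmund inequality. It also holds with probability tending to one for independent Gaussian rows, after centering, if their covariance has eigenvalues bounded away from $0$ and $\infty$, (P) holds, and $k_0L/n$ is small. There the first part follows from Gaussian concentration of $\|Xu\|_4$ and the second from the uniform law for half-spaces.

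\begin{proposition}[Main result: consistency for general links and growing $p$]\label{prop:main}
Assume (L), (P) and $\bar k\ge p^*$. There are constants $\kappa_0$ and $C_1=C_1(\kappa)$ such that
\[
\Pv(S^*\mid y)\longrightarrow1\quad\text{in probability}
\]
in each of the following cases.
\begin{itemize}
\item[(a)] $\kappa=0$, (X) holds with $k_0=\max(3d,\bar k+p^*)$, and $n\min(\beta_{\min}^2,1)\ge C_1(\bar k+1)L$.
\item[(b)] $\kappa\ge\kappa_0$ is fixed, (X) holds with $k_0=3d$, and $n\beta_{\min}^2\ge C_1L$. Here $\bar k=p$ is allowed.
\end{itemize}
In both cases $\|\hat\theta_{S^*}-\theta^*\|=O_P(\sqrt{d/n})$, and the conclusion also holds for probabilities based on the ELBO.
\end{proposition}

\begin{proof}
See Sec.~\ref{s:main}.
\end{proof}

For fixed $p$, take $\bar k=p$ in (a). The prior odds are then bounded, so the minimizer of the VBC is $S^*$ with probability tending to one. This is the conclusion of Zens and Steel, now for every link satisfying (L) and for coefficients as small as a multiple of $\sqrt{\log n/n}$.

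For fixed true coefficients, (a) permits $\log p=o(\sqrt n/\log^2n)$ and candidate models of size proportional to $n/\log(np)$. In particular it covers $p\asymp n$. Part (b) needs no bound on the model size and detects coefficients of order $\sqrt{\log(np)/n}$. In false models, the proof applies to any fixed point in $B_n$. Only the true model has to be optimized globally.

If $p$ is polynomial in $n$, part (a) covers $p^*=n^{1/2-\delta}$ for every $\delta>0$, for example with $|\beta_j^*|=(p^*)^{-1/2}$ and $\bar k=2p^*$. The exponent $1/2$ cannot be raised.

\begin{proposition}[The true model must have size $o(\sqrt n)$]\label{prop:sharp}
Let $\kappa=0$, $\bar k>p^*$ and $p^*\le p/2$. Suppose that the models $S^*\cup\{j\}$ have full rank and that their fits maximize the ELBO. Then, for every link and every data set,
\[
\Pv(S^*\mid y)\le\big(1+c\,p^*/\sqrt n\big)^{-1},
\]
where $c>0$ is an absolute constant.
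\end{proposition}

\begin{proof}
See Sec.~\ref{s:sharp}.
\end{proof}

\subsection{Related Literature}

The closest results are those of Zens and Steel (2025) and Zens, Steel and Szab\'o (2026). The latter derive the penalized likelihood form of the VBC for interval-restricted models, which for the probit ELBO goes back to Ormerod and Wand (2010). Proposition~\ref{prop:form} is a direct extension of their calculation. Zhang and Yang (2024) relate the mean-field ELBO to the BIC. Steel and Zens (2024) study consistency of the exact posterior under stochastic links.

High-dimensional selection has been studied for generalized linear models through the extended BIC (Luo and Chen, 2011) and through approximate Laplace approximations (Rossell et al., 2021). For fractional and ordinary posteriors with complexity priors, Lee et al.\ (2025) and Li and Lu (2026) reach the signal order of part (b). They use concave log-likelihoods with known dispersion. For polynomial $p$, their sufficient conditions in non-Gaussian models limit $p^*$ to about $n^{1/3}$, although Li and Lu allow faster growth of $\log p$ than we do. Proposition~\ref{prop:main} concerns a different criterion, uses no concavity, and includes an unknown variance and the beta-binomial prior.

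Several of our tools are borrowed. Hellinger bounds for discretized likelihoods come from Barron and Cover (1991) and Wong and Shen (1995), and random discretization of penalized likelihoods from Barron et al.\ (2008). We also use least favorable directions as in Murphy and van der Vaart (2000) and a small-ball condition as in Mendelson (2015). The Gaussian latent layer supplies the regularity these tools need, uniformly over links.

\section{Illustrations for Deterministic and Stochastic Links}\label{sec:illus}

Condition (L) can be checked from one or two conditional moments.

\begin{proposition}[Sufficient conditions on the link]\label{prop:links}
Condition (L) holds in each of the following cases.
\begin{itemize}
\item[(a)] $\sigma^2$ is known, and $\E[T(y)\mid z]$ is nondecreasing and not almost everywhere constant for some bounded $T$.
\item[(b)] $y$ determines $\mathbf 1\{z<t_1\}$ and $\mathbf 1\{z<t_2\}$ for some $t_1<t_2$.
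\item[(c)] There are bounded $T_1,T_2$ and a strictly monotone $G$ with $\E[T_j(y)\mid z]=G(z)^j$ for $j=1,2$.
\end{itemize}
\end{proposition}

\begin{proof}
See Sec.~\ref{s:links}.
\end{proof}

\textbf{Deterministic links.} Probit regression falls under (a) with $T(y)=y$. The tobit model $y=\max(y_L,z)$ and the STAR model $y=\lfloor e^z\rfloor$ fall under (b).

\textbf{Stochastic links.} For the PLN model $y\mid z\sim\mathcal P(e^z)$, use (c) with $T_1=2^{-y}$, $T_2=\mathbf 1\{y=0\}$ and $G(z)=\exp(-e^z/2)$. For the binomial logistic model with $N\ge2$ trials, use $T_1=y/N$ and $T_2=y(y-1)/\{N(N-1)\}$.

\textbf{Links that are not log-concave.} Probit regression with a known misclassification rate below $1/2$ falls under (a). The PLN model with a known zero-inflation probability below one falls under (c), after an affine change of $T_1$ and $T_2$.

\section{Gaussian Latent Factors for Stochastic Links}\label{sec:gauss}

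For the PLN model, Zens and Steel replace \eqref{eq:qz} by $q(z_i)=\mathcal N(m_i,s_i)$ and maximize the ELBO over $m_i$ and $s_i$. They observe consistency in simulations and leave a formal analysis open. The next result shows that this version is inconsistent in general. Fits are defined by the same convention as before.

\begin{proposition}[Inconsistency under Gaussian factors]\label{prop:gauss}
Consider the PLN model with Gaussian factors and fixed $p$. Let the covariates be bounded, with empirical distribution converging weakly to a law with nonsingular covariance. Suppose that under this law $\E[x_p\mid x_1,\dots,x_{p-1}]$ is not affine. Put $S^-=\{1,\dots,p-1\}$ and $S^+=\{1,\dots,p\}$. For every true variance $\sigma^2>0$, the following hold.
\begin{itemize}
\item[(a)] There is a nonempty open set of coefficients of $\M_{S^+}$, with all slopes nonzero, at each point of which, for some $c>0$,
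\[
\Pr\{\log\pv(y\mid\M_{S^-})-\log\pv(y\mid\M_{S^+})\ge cn\}\to1 .
\]
\item[(b)] There is a nonempty open set of coefficients of $\M_{S^-}$, with all $p-1$ slopes nonzero, at each point of which, for some $c>0$,
\[
\Pr\{\mathrm{ELBO}_{S^+}-\mathrm{ELBO}_{S^-}\ge cn\}\to1 .
\]
\item[(c)] On both sets, the estimate $1/\hat\tau$ in the true model is below $\sigma^2-c$ with probability tending to one, for some $c>0$.
\end{itemize}
\end{proposition}

\begin{proof}
See Sec.~\ref{s:gauss}.
\end{proof}

Thus the VBC drops a relevant covariate in (a), and the ELBO prefers to add an irrelevant one in (b). In each case the probability of the true model vanishes exponentially fast. The simplest design covered consists of a covariate with at least three values together with its square. At the same parameters, the factors \eqref{eq:qz} give consistent selection by Propositions~\ref{prop:main} and~\ref{prop:links}.

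The examples have small mean counts. In that regime the variance estimate is close to the root $\xi_0<\sigma^2$ of
\begin{equation}\label{eq:xi0}
2e^{\xi_0}-1-\xi_0=e^{\sigma^2},\qquad \xi_0>0 .
\end{equation}
Moreover, $\log\pv$ falls short of the ELBO by an amount of order $n$ that increases with the variance estimate. Dropping a small coefficient lowers the ELBO only to second order, but it can lower the variance estimate to first order.

The first-order term vanishes for Gaussian covariates, which are the ones Zens and Steel simulate. Linear regressions among covariates have a similar protective effect under link misspecification (Li and Duan, 1989). Our proof treats the variational fit as an M-estimator, following Westling and McCormick (2019), who exhibit inconsistent variational estimators in another mixture model. The consistency results of Hall et al.\ (2011) require many observations per latent variable and do not apply here.

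\section{Discussion \& Concluding Remarks}\label{sec:disc}

With the optimal mean-field factors, the VBC is consistent for a wide class of deterministic and stochastic links, and in high dimensions. With Gaussian factors it can fail already for two covariates. For stochastic links, the factors \eqref{eq:qz} are therefore the safer choice, at the price of one-dimensional integration.

Some questions are left open. Logarithmic factors separate Propositions~\ref{prop:main}(a) and~\ref{prop:sharp}. We treat the one-dimensional integrals as exact, and we do not prove that CAVI finds the best fixed point of the true model. We have not decided whether the Gaussian-factor VBC is consistent when all regressions among the covariates are linear. Finally, our results concern full variational fits, not the approximate scheme that freezes $q(z)$ at the null model.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

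Barron, A.R. and Cover, T.M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.

Barron, A.R., Huang, C., Li, J.Q. and Luo, X. (2008). The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift in Honor of Jorma Rissanen}.

Hall, P., Pham, T., Wand, M.P. and Wang, S.S.J. (2011). Asymptotic normality and valid inference for Gaussian variational approximation. \emph{Ann. Statist.} 39.

Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17.

Luo, S. and Chen, Z. (2011). Selection consistency of EBIC for GLIM with non-canonical links and diverging number of parameters. arXiv:1112.2815.

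Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62.

Murphy, S.A. and van der Vaart, A.W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95.

Ormerod, J.T. and Wand, M.P. (2010). Explaining variational approximations. \emph{Amer. Statist.} 64.

Rossell, D., Abril, O. and Bhattacharya, A. (2021). Approximate Laplace approximations for scalable model selection. \emph{J. R. Stat. Soc. B} 83.

Steel, M.F.J. and Zens, G. (2024). Model uncertainty in latent Gaussian models with univariate link function. arXiv:2406.17318.

Westling, T. and McCormick, T.H. (2019). Beyond prediction: a framework for inference with variational approximations in mixture models. \emph{J. Comput. Graph. Statist.} 28.

Wong, W.H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23.

Zens, G. and Steel, M.F.J. (2025). Scalable variable selection and model averaging for latent regression models using approximate variational Bayes. arXiv:2509.11751, version of September 2025.

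Zens, G., Steel, M.F.J. and Szab\'o, B. (2026). Same title. arXiv:2509.11751, version of December 2026.

Zhang, Y. and Yang, Y. (2024). Bayesian model selection via mean-field variational approximation. \emph{J. R. Stat. Soc. B} 86.

}

\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand\thesection{S\arabic{section}}
\renewcommand\theequation{S\arabic{equation}}

\section{Preliminary Results}

Positive constants $c,C$ may change from line to line and do not depend on $n$, $p$ or $S$. ``With high probability'' means with probability tending to one, and $\E_*$ is expectation under $\theta^*$. Let $V_S$ be the linear space of differences of points of $\Theta_S$, and put
\[
D(\theta)=\sum_ih^2\big(f(\cdot\mid\eta_i,\tau),f(\cdot\mid\eta_i^*,\tau^*)\big).
\]
By (X), each column of $X$ has squared norm at most $Cn$ and entries at most $Cn^{1/4}$ in absolute value. Every model of full rank has $|S|<n$.

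\begin{lemma}[Averaging and rounding]\label{lem:round}
Let $\theta'$ be random with mean $\theta$, and let $\tau'$ be independent of $(\alpha',\beta')$. Then, for every $z$,
\begin{equation}\label{eq:avg}
\E\log p(z\mid\theta')=\log p(z\mid\theta)-\frac n2(\log\tau-\E\log\tau')-\frac\tau2\sum_i\V(\eta_i').
\end{equation}
Consequently, if $\theta\in\Theta_S$ and $0<\delta\le\tau/2$, the free coordinates of $\theta$ can be rounded to adjacent multiples of $\delta$ so that the resulting point $\theta'$ satisfies
\begin{equation}\label{eq:round}
\ell(\theta')\ge\ell(\theta)-Cn\delta^2\{\tau^{-2}+\tau(|S|+1)\}.
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{eq:avg} follows from $\E[\tau'(z_i-\eta_i')^2]=\tau\{(z_i-\eta_i)^2+\V(\eta_i')\}$. Now round the free coordinates independently and without bias. Then $\log\tau-\E\log\tau'\le C\delta^2/\tau^2$ and $\sum_i\V(\eta_i')\le Cn\delta^2(|S|+1)$. By Jensen's inequality,
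\[
\ell(\theta')-\ell(\theta)\ge\int\log\frac{p(z\mid\theta')}{p(z\mid\theta)}\;p(dz\mid y,\theta).
\]
Averaging over $\theta'$ and using \eqref{eq:avg} shows that \eqref{eq:round} holds in the mean. It therefore holds for some outcome of the rounding.
\end{proof}

\begin{lemma}[Global bound]\label{lem:global}
Assume (P) and the fourth-moment part of (X). With high probability, for all $S$ of full rank and all $\theta\in\Theta_S\cap B_n$,
\begin{equation}\label{eq:global}
\ell(\theta)-\ell(\theta^*)\le-2D(\theta)+C(|S|+1)L,
\end{equation}
and the same bound holds with $J$ in place of $\ell$. If (L) and (X) hold and $|S\cup S^*|\le k_0$, then
\begin{equation}\label{eq:sep}
D(\theta)\ge cn\min\{1,\|\theta-\theta^*\|^2\}\qquad\text{for all }\theta\in\Theta_S .
\end{equation}
\end{lemma}

\begin{proof}
Take $\delta=n^{-A-3}$ in Lemma~\ref{lem:round}. Each $\theta\in\Theta_S\cap B_n$ then has a rounding $\theta'$ with $\ell(\theta')\ge\ell(\theta)-1$. For large $n$, the two normal laws of $z_i$ are within Hellinger distance $1/n$. A Markov kernel cannot increase this distance, so $|D(\theta)-D(\theta')|\le2$.

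There are at most $(3n^{2A+3})^{|S|+2}$ possible points $\theta'$, and each satisfies
\[
\E_*e^{\{\ell(\theta')-\ell(\theta^*)\}/2}\le e^{-D(\theta')}.
\]
Markov's inequality and a union bound over these points and over the at most $p^k$ models of each size $k$ give \eqref{eq:global}. The version for $J$ follows from $J\le\ell+A\log n$ on $B_n$ and $J(\theta^*)\ge\ell(\theta^*)-C$.

For \eqref{eq:sep}, note that $\sum_i(\eta_i^*)^4\le Cn$. Hence there is a fixed $\bar\eta$ with $|\eta_i^*|\le\bar\eta$ for all but $c_0n/2$ indices. By (X), at least $c_0n/2$ of the remaining indices satisfy $|\eta_i-\eta_i^*|\ge c_0\|(\alpha,\beta)-(\alpha^*,\beta^*)\|$. Apply (L) to them.
\end{proof}

Let $Z=\nabla\ell(\theta^*)$ be the score and $I=n^{-1}\E_*ZZ^\top$ the Fisher information. Let $\mathcal U$ be the family of sets $U\supseteq S^*$ with $|U|\le3d$. We write $\|\cdot\|_U$ for the norm of a linear or bilinear form restricted to $V_U$.

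\begin{lemma}[Local expansion]\label{lem:local}
Assume (L), (P) and (X).
\begin{itemize}
\item[(a)] $c\le u^\top Iu\le C$ for all unit vectors $u\in V_U$ with $U\in\mathcal U$.
\item[(b)] For any non-random collection of at most $2(p+2)$ such vectors, $\max_u|u^\top Z|\le C\sqrt{nL}$ with high probability.
\item[(c)] Fix $\Lambda>0$. With high probability, uniformly over $U\in\mathcal U$ and $\theta\in\Theta_U$ with $\|\theta-\theta^*\|\le\Lambda\sqrt{dL/n}$,
\begin{align}
\|\nabla^2J(\theta)+nI\|_U&\le r_n:=C_\Lambda\sqrt{ndL}\,\log^2n=o(n),\label{eq:hess}\\
\|\nabla J(\theta)-Z+nI(\theta-\theta^*)\|_U&\le C_\Lambda dL\log^2n=o(\sqrt n).\label{eq:lin}
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Derivative bounds.} Put $\tilde z_i=\sqrt{\tau^*}(z_i-\eta_i^*)$ and $K_i=\log\E_*[e^{\tilde z_i^2/4}\mid y_i]\ge0$. Whatever the link, $\E_*e^{K_i}=\sqrt2$. There is a fixed $r>0$ such that, for $(\eta,\tau)$ within distance $r$ of $(\eta_i^*,\tau^*)$,
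\[
\big|\log\phi(z_i;\eta,1/\tau)-\log\phi(z_i;\eta_i^*,1/\tau^*)\big|\le1+\tilde z_i^2/8 .
\]
Bayes' formula, with Jensen's inequality in the denominator, gives
\[
\E[e^{\tilde z_i^2/8}\mid y_i,\eta,\tau]\le\frac{e^{1+K_i}}{e^{-1-K_i/2}} .
\]
Hence $\E[|\tilde z_i|^j\mid y_i,\eta,\tau]\le C(1+K_i)^{j/2}$ for $j\le6$. A partial derivative of order $j$ of $\log f(y_i\mid\eta,\tau)$ is a linear combination, with bounded coefficients, of products of conditional moments of $\tilde z_i$ of total degree at most $2j$. On this neighborhood, therefore,
\begin{equation}\label{eq:env}
|\partial^j\log f(y_i\mid\eta,\tau)|\le C(1+K_i)^j,\qquad j=1,2,3.
\end{equation}
For a unit vector $u=(u_\alpha,u_\beta,u_\tau)\in V_U$, put $a_i(u)=|u_\alpha+x_i^\top u_\beta|+|u_\tau|$. By (X),
\begin{equation}\label{eq:a}
\sum_ia_i(u)^4\le Cn,\qquad\sum_ia_i(u)^2\le Cn,\qquad\max_ia_i(u)\le Cn^{1/4}.
\end{equation}

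\emph{Part (a).} The likelihood ratio of $y_i$ is the conditional expectation, given $y_i$, of the likelihood ratio of $z_i$. It is therefore twice differentiable at $\theta^*$ in mean square. This gives $\E_*Z=0$ and $\E_*\nabla^2\ell(\theta^*)=-nI$. The upper bound follows from \eqref{eq:env} and \eqref{eq:a}. Since $h^2$ is at most half the $\chi^2$ divergence,
\[
\limsup_{t\to0}D(\theta^*+tu)/t^2\le n\,u^\top Iu/2 .
\]
The lower bound now follows from \eqref{eq:sep}.

\emph{Part (b).} The summands of $u^\top Z$ are independent and centered, with sub-exponential norms at most $Ca_i(u)$. Bernstein's inequality and a union bound give the bound $C(\sqrt{nL}+n^{1/4}L)$. By (P), $L\le\sqrt n$ for large $n$.

\emph{Part (c).} With probability at least $1-\sqrt2/n$, all $K_i$ are at most $2\log n$. Multiply the $i$th summand of $u^\top\nabla^2\ell(\theta^*)u$ by $\mathbf 1\{K_i\le2\log n\}$. This changes the mean of the sum by at most $C$ and bounds the summand by $Ca_i(u)^2\log^2n$. Apply Hoeffding's inequality at each point of a $1/4$-net of the unit sphere of each $V_U$. There are at most $(p+1)^{3d}9^{3d+2}$ such points. By \eqref{eq:a}, with high probability,
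\[
\max_{U\in\mathcal U}\|\nabla^2\ell(\theta^*)+nI\|_U\le C\sqrt{ndL}\,\log^2n .
\]
Since $n^{1/4}\sqrt{dL/n}\to0$, the bound \eqref{eq:env} applies to every $i$ on the balls in (c). With high probability $\sum_i(1+K_i)^{12}\le Cn$. H\"older's inequality then gives, for unit vectors $u_1,u_2,u_3\in V_U$,
\[
|\nabla^3\ell(\theta)[u_1,u_2,u_3]|\le C\Big\{\sum_i(1+K_i)^{12}\Big\}^{1/4}\prod_{j=1}^3\Big\{\sum_ia_i(u_j)^4\Big\}^{1/4}\le Cn .
\]
The first two derivatives of $J-\ell$ are bounded on these balls. This proves \eqref{eq:hess}. Integrating along the segment from $\theta^*$ to $\theta$ gives \eqref{eq:lin}.
\end{proof}

\section{Proofs}

\subsection{Proposition \ref{prop:form}: Form of the criterion}\label{s:form}

Let $\theta$ be the variational mean of $(\alpha,\beta,\sigma^{-2})$, and put $k=|S|$. By \eqref{eq:avg}, the expectation of the latent log density under $q(\alpha)q(\beta)q(\sigma^2)$ differs from $\log p(z\mid\theta)$ by a term free of $z$. The optimal $q(z)$ is therefore $p(z\mid y,\theta)$. This is \eqref{eq:qz}, and condition (v) is then Bayes' formula.

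Keep the means fixed and maximize the ELBO over the other factors. The maximum entropy properties of the normal and gamma laws give
\[
q(\alpha)=\mathcal N\Big(\alpha,\frac1{n\tau}\Big),\quad
q(\beta_S)=\mathcal N\Big(\beta_S,\frac{n(X_S^\top X_S)^{-1}}{(n+1)\tau}\Big),\quad
q(\sigma^2)=\mathcal{IG}(a,b),
\]
with $a=(n+k-\nu)/2$ and $b=a/\tau$. Substitution yields
\begin{equation}\label{eq:elbo}
\mathrm{ELBO}=J(\theta)-\frac k2\log(1+n)+\frac12\log\frac{2\pi}n+\log\frac{\Gamma(a)e^a}{a^a}.
\end{equation}
Let $m_i$ and $s_i$ be the mean and variance of $q(z_i)$. Differentiating under the integral shows that $\nabla J=0$ on $\Theta_S$ is equivalent to
\[
\alpha=\frac1n\sum_im_i,\qquad\beta_S=\frac n{n+1}(X_S^\top X_S)^{-1}X_S^\top m,
\]
\[
2b=\|m-\eta\|^2+\frac{\|X\beta\|^2}n+\sum_is_i+\frac{k+1}\tau .
\]
These are the CAVI equations.

Evaluating the densities in \eqref{eq:vbc} at $\sigma^2=1/\tau$ gives exactly \eqref{eq:elbo}. Now keep $q$ fixed and evaluate at $\sigma^2=1/t$. The terms in $\log t$ cancel, so $\log\pv$ is affine in $t$, with slope
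\[
b-\tfrac12\big(\|m-\eta\|^2+\|X\beta\|^2/n\big)\in[0,b].
\]
The choice $\sigma^2=\E_q\sigma^2$ corresponds to $t=\tau-1/b$, and so lowers $\log\pv$ by at most one.

By Stirling's formula, the last term of \eqref{eq:elbo} is $-\frac12\log n+O(1)$ uniformly in $k<n$. This proves \eqref{eq:form}. If the variance is known, the terms involving $q(\sigma^2)$ are absent and the remaining calculation is the same. \qed

\subsection{Proposition \ref{prop:main}: Model selection consistency}\label{s:main}

We work on the events of Lemmas~\ref{lem:global} and~\ref{lem:local}.

\emph{Step 1: the true model.} A maximizer of $J$ over $\Theta_{S^*}\cap B_n$ has $J\ge J(\theta^*)$. By Lemma~\ref{lem:global} it lies within $C\sqrt{dL/n}$ of $\theta^*$. It is therefore interior and stationary. So the fit $\hat\theta_*:=\hat\theta_{S^*}$ exists and is such a maximizer. By Lemma~\ref{lem:local}(a), $\E_*\|Z\|_{S^*}^2\le Cnd$. Hence \eqref{eq:lin} gives $\|\hat\theta_*-\theta^*\|=O_P(\sqrt{d/n})$.

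By \eqref{eq:form}, the odds $O_S=\Pv(S\mid y)/\Pv(S^*\mid y)$ satisfy
\begin{equation}\label{eq:odds}
O_S\le C\,\frac{P(\M_S)}{P(\M_{S^*})}\,n^{-(|S|-p^*)/2}\exp\{J(\hat\theta_S)-J(\hat\theta_*)\}.
\end{equation}
The same is true of the odds based on the ELBO. We must show that $\sum_{S\ne S^*}O_S\to0$ in probability.

\emph{Step 2: localization.} Adding a covariate to a model of size $k$ multiplies its prior probability by
\begin{equation}\label{eq:ratio}
e^{-\kappa L}\,\frac{1+k}{v+p-k-1},\qquad\text{where}\quad\frac1{2p}\le\frac{1+k}{v+p-k-1}\le\frac p{v_0}.
\end{equation}
Discard every $S$ with $J(\hat\theta_S)\le J(\theta^*)-C_2(|S|+d)L$. If $C_2=C_2(\kappa)$ is large, such a model has $O_S\le e^{-2(|S|+1)L}$, and these bounds sum to $o(1)$. By Lemma~\ref{lem:global}, each remaining model with $|S\cup S^*|\le k_0$ satisfies
\begin{equation}\label{eq:loc}
n\min\{1,\|\hat\theta_S-\theta^*\|^2\}\le C_3(|S|+d)L,
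\end{equation}
where $C_3=C_3(\kappa)$ does not depend on $C_1$.

\emph{Step 3: reduction of part (a).} Here $|S|+d\le2(\bar k+1)$. For large $C_1$, \eqref{eq:loc} gives
\[
\|\hat\theta_S-\theta^*\|<\min(\beta_{\min},1,\tau^*/2).
\]
So every remaining false model is of the form $S=S^*\cup T$, with $T$ disjoint from $S^*$ and $k=|T|\ge1$.

Fix $M\ge1$ and add the event $\|Z\|_{S^*}\le M\sqrt{nd}$, which has probability at least $1-C/M^2$. We claim that there are non-random sets $N_S$ of at most $(CL)^k$ parameter values such that, for large $n$ and every remaining false model,
\begin{equation}\label{eq:claim}
\exp\{J(\hat\theta_S)-J(\hat\theta_*)\}\le C^k\sum_{\theta\in N_S}e^{\ell(\theta)-\ell(\theta^*)}.
\end{equation}
Each likelihood ratio on the right has expectation one. By \eqref{eq:ratio},
\[
\sum_{|T|=k}\frac{P(\M_{S^*\cup T})}{P(\M_{S^*})}
\le\prod_{j=0}^{k-1}\frac{p-p^*-j}{v+p-p^*-j-1}\cdot\frac{1+p^*+j}{1+j}\le(Cd)^k .
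\]
Given the claim, the sum of the remaining odds is thus bounded, on our events, by a random variable with expectation at most
\[
\sum_{k\ge1}\big(CdL/\sqrt n\big)^k\longrightarrow0 .
\]
Letting $n\to\infty$ and then $M\to\infty$ proves (a).

\emph{Step 4: the claim for $k>d$.} Apply Lemma~\ref{lem:round} to $\hat\theta_S$ with $\delta=n^{-1/2}$. Since $\hat\tau_S\in[\tau^*/2,2\tau^*]$ and $J(\hat\theta_*)\ge\ell(\theta^*)-C$, we obtain a lattice point $\theta'$ with
\[
J(\hat\theta_S)-J(\hat\theta_*)\le\ell(\theta')-\ell(\theta^*)+Ck .
\]
By \eqref{eq:loc}, $\|\theta'-\theta^*\|\le C\sqrt{kL/n}$. Let $N_S$ consist of the lattice points of $\Theta_S$ in this ball. The dimension lies between $k$ and $2k$, so a volume comparison gives $|N_S|\le(CL)^k$.

\emph{Step 5: the claim for $k\le d$.} Here we discretize only the $k$ added coordinates. For $j\notin S^*$, let $u_j$ be the coordinate vector of $\beta_j$ minus its $I$-orthogonal projection onto $V_{S^*}$. For $\zeta\in\R^T$, put $\Delta(\zeta)=\sum_{j\in T}\zeta_ju_j$. By Lemma~\ref{lem:local}(a) and (b),
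\[
\|\zeta\|\le\|\Delta(\zeta)\|\le C\|\zeta\|,\qquad\max_j|u_j^\top Z|\le C\sqrt{nL}.
\]
Write $\hat\theta_S=\theta^*+\Delta_0+\Delta(\zeta)$ with $\Delta_0\in V_{S^*}$, so that $\Delta_0^\top I\Delta(\zeta)=0$. By \eqref{eq:loc}, the expansion \eqref{eq:lin} applies at the stationary point $\hat\theta_S$. Evaluating it in the directions $\Delta_0$ and $\Delta(\zeta)$ gives
\[
\|\Delta_0\|\le CM\sqrt{d/n},\qquad\|\zeta\|\le C\sqrt{kL/n}.
\]
All points used below lie in a ball covered by Lemma~\ref{lem:local}(c). Since $J(\hat\theta_*)\ge J(\theta^*+\Delta_0)$,
\begin{align*}
J(\hat\theta_S)-J(\hat\theta_*)&\le J(\theta^*+\Delta_0+\Delta(\zeta))-J(\theta^*+\Delta_0)\\
&=J(\theta^*+\Delta(\zeta))-J(\theta^*)\\
&\qquad+\int_0^1\!\!\int_0^1\Delta_0^\top\nabla^2J\big(\theta^*+t_1\Delta_0+t_2\Delta(\zeta)\big)\Delta(\zeta)\,dt_1\,dt_2 .
\end{align*}
By orthogonality and \eqref{eq:hess}, the integral is at most
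\[
r_n\|\Delta_0\|\,\|\Delta(\zeta)\|\le CM\sqrt k\;\frac{dL\log^2n}{\sqrt n}\le k
\]
for large $n$.

Round the entries of $\zeta$ without bias to adjacent multiples of $n^{-1/2}$. Because $\|\nabla^2J\|_S\le Cn$, this lowers the mean of $J(\theta^*+\Delta(\zeta))$ by at most $Ck$. Some lattice point $\zeta'$ with $\|\zeta'\|\le C\sqrt{kL/n}$ therefore satisfies
\[
J(\hat\theta_S)-J(\hat\theta_*)\le\ell(\theta^*+\Delta(\zeta'))-\ell(\theta^*)+Ck .
\]
This ball contains at most $(CL)^{k/2}$ lattice points, and the map $\Delta$ is non-random. This proves \eqref{eq:claim}.

\emph{Step 6: part (b).} In this step, $c$ and $C$ do not depend on $\kappa$ or $C_1$. If $|S|>2d$, then \eqref{eq:global}, \eqref{eq:odds} and \eqref{eq:ratio} give
\[
\log O_S\le C|S|L-\kappa|S|L/2\le-2|S|L
\]
for large $\kappa_0$. These models contribute $o(1)$.

Now let $S$ be a remaining model with $|S|\le2d$. Then $U=S\cup S^*\in\mathcal U$. By \eqref{eq:loc}, $\hat\theta_S$ lies in a ball covered by Lemma~\ref{lem:local}(c). The radius constant depends on $\kappa$, but it affects only the $o(\cdot)$ terms there.

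Let $I_*$ and $Z_*$ be the restrictions of $I$ and $Z$ to $V_{S^*}$. Since $\hat\theta_*$ is stationary on $\Theta_{S^*}$, \eqref{eq:lin} gives
\[
\|\hat\theta_*-\theta^*-(nI_*)^{-1}Z_*\|=o(n^{-1/2}),\qquad
\partial_{\beta_j}J(\hat\theta_*)=u_j^\top\nabla J(\hat\theta_*)=u_j^\top Z+o(\sqrt n),
\]
uniformly in $j\notin S^*$. Apply Lemma~\ref{lem:local}(b) to the $u_j$ and the columns of $I_*^{-1}$. This yields
\[
\|\hat\theta_*-\theta^*\|_\infty\le C\sqrt{L/n}\le\beta_{\min}/2,\qquad
\max_{j\notin S^*}|\partial_{\beta_j}J(\hat\theta_*)|\le C\sqrt{nL}.
\]
Put $k=|S\setminus S^*|$ and $l=|S^*\setminus S|$. By \eqref{eq:hess}, $\nabla^2J\preceq-cn$ on $V_U$ throughout the ball. Taylor's formula at $\hat\theta_*$ gives
\[
J(\hat\theta_S)-J(\hat\theta_*)\le\sum_{j\in S\setminus S^*}\big(C\sqrt{nL}\,|\hat\beta_{S,j}|-cn\hat\beta_{S,j}^2\big)-cnl\beta_{\min}^2\le CkL-cC_1lL,
\]
where the terms in $l$ are absent if $l=0$. Thus
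\[
\log O_S\le(C-\kappa)kL+(C+\kappa-cC_1)lL\le-2(k+l)L
\]
if first $\kappa_0$ and then $C_1$ is chosen large. At most $p^j$ models have $k+l=j$, so these odds sum to $o(1)$. \qed

\subsection{Proposition \ref{prop:sharp}: Size of the true model}\label{s:sharp}

We may assume that $S^*$ has a fit. For $j\notin S^*$, we have $J(\hat\theta_{S^*\cup\{j\}})\ge J(\hat\theta_{S^*})$, because the parameter spaces are nested. By \eqref{eq:form} and \eqref{eq:ratio},
\[
\sum_{j\notin S^*}O_{S^*\cup\{j\}}\ge\frac c{\sqrt n}\cdot\frac{(p-p^*)(1+p^*)}{v+p-p^*-1}\ge\frac{c\,p^*}{4\sqrt n}.
\]
The result follows from $\Pv(S^*\mid y)=(1+\sum_{S\ne S^*}O_S)^{-1}$. \qed

\subsection{Proposition \ref{prop:links}: Conditions on the link}\label{s:links}

For a bounded statistic $T$, let $H(\eta,\tau)=\E[T(y)\mid\eta,\tau]$. The Hellinger distance between two laws of $y$ is at least a constant times the distance between their values of $H$. It suffices to find $T$, of the same dimension as the parameter, for which the smooth map $H$ is injective with nonsingular Jacobian. Indeed, $H$ is then a diffeomorphism onto an open set. The compact set $H([-\bar\eta,\bar\eta]\times\{\tau^*\})$ has a closed $\delta$-neighborhood in that open set, on which the derivative of $H^{-1}$ is bounded. So $\|H(\eta,\tau)-H(\eta_0,\tau^*)\|$ is either at least $\delta$ or at least $c\|(\eta,\tau)-(\eta_0,\tau^*)\|$.

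In case (a), $H'(\eta)=\tau\,\mathrm{Cov}(z,\E[T\mid z])>0$. In case (b), the coordinates of $H$ are $\Phi(\sqrt\tau(t_j-\eta))$, and they can be inverted explicitly and smoothly.

In case (c) we count sign changes, as in Karlin (1968). Let $\psi$ be a difference of two distinct normal densities, or a derivative of a normal density in a nonzero parameter direction. Then $\int\psi=0$, and $\psi$ has the sign of a nonzero polynomial of degree at most two. Let $t_j$ be its one or two sign changes. The function $\psi(z)\prod_j\{G(z)-G(t_j)\}$ has constant sign and is nonzero almost everywhere. Hence $\int G\psi$ and $\int G^2\psi$ cannot both vanish. This gives both injectivity and nonsingularity. \qed

\subsection{Proposition \ref{prop:gauss}: Inconsistency under Gaussian factors}\label{s:gauss}

In this section $\sigma^2$ is the true variance and $\xi=1/\tau$ is the fitted one. The expectation $\E$ is over the limiting law of $x$ and the true law of $y$ given $x$. Write $x_-=(x_1,\dots,x_{p-1})^\top$.

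\emph{Step 1: a nonzero moment of the design.} For $\beta^\circ\in\R^{p-1}$, put $\lambda^\circ=\exp(x_-^\top\beta^\circ)$. Let $\Pi$ be the orthogonal projection onto affine functions of $x_-$ for the inner product $\E[\lambda^\circ g_1g_2]$. Define
\[
\tilde x=x_p-\Pi x_p,\qquad Q=\E[(\lambda^\circ)^2\tilde x].
\]
We show that $Q$ is not identically zero in $\beta^\circ$.

Let $r(x_-)\ne0$ be $\E[x_p\mid x_-]$ minus its ordinary least squares affine fit. Then $Q=\E[\lambda^\circ(\lambda^\circ-\Pi\lambda^\circ)r]$. Polynomials are dense in mean square, because $x_-$ is bounded. So there is a least degree $j\ge2$ at which some monomial is not orthogonal to $r$. Hence
\[
W(\beta^\circ):=\E[\lambda^\circ r]=W_j(\beta^\circ)+O(\|\beta^\circ\|^{j+1}),
\]
where $W_j\ne0$ is a homogeneous polynomial of degree $j$. The coefficients of $\Pi\lambda^\circ$ differ from those of $1+x_-^\top\beta^\circ$ by $O(\|\beta^\circ\|^2)$. By Euler's identity,
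\begin{align*}
Q&=W(2\beta^\circ)-W(\beta^\circ)-\beta^{\circ\top}\nabla W(\beta^\circ)+O(\|\beta^\circ\|^{j+1})\\
&=(2^j-1-j)\,W_j(\beta^\circ)+O(\|\beta^\circ\|^{j+1}).
\end{align*}
Since $2^j>1+j$, the continuous function $Q$ is nonzero somewhere. From now on, $\beta^\circ$ ranges over a small open ball on which $|Q|\ge c$ and no coordinate of $\beta^\circ$ vanishes.

Let the true mean of $y$ be $\mu^*=\varepsilon\lambda^*$, where
\[
\varepsilon=e^{\alpha^*+\sigma^2/2},\qquad\lambda^*=\lambda^\circ e^{bx_p},\qquad|b|\le2\sqrt\varepsilon .
\]
Thus $\beta^*=(\beta^\circ,b)$. We fix a small $\varepsilon$ and let $n\to\infty$. Constants that multiply powers of $\varepsilon$ or $b$ below do not depend on $(\varepsilon,b,\beta^\circ)$.

\emph{Step 2: the two criteria.} Let $\mu=e^{\eta+\xi/2}$ be the fitted mean. With Gaussian factors, the calculation of Sec.~\ref{s:form} holds with $\log f(y\mid\eta,\tau)$ replaced by its lower bound
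\[
F=\max_{m,s}\Big\{ym-e^{m+s/2}-\frac{(m-\eta)^2+s}{2\xi}+\frac12\log\frac s\xi+\frac12\Big\}-\log y!\,.
\]
Write $J^G$ for the resulting version of $J$. The objective is strictly concave in $(m,s)$. With $\rho=e^{m+s/2}$, its maximizer satisfies $m=\eta+\xi(y-\rho)$ and $s=\xi/(1+\xi\rho)$. Therefore
\begin{equation}\label{eq:rho}
\rho=\mu\exp\Big\{\xi y-\xi\rho-\frac{\xi^2\rho}{2(1+\xi\rho)}\Big\},\qquad0<\rho\le\max(y,\mu).
\end{equation}
In the coordinates $(\log\mu,\xi)$, the envelope theorem gives
\begin{equation}\label{eq:dF}
\frac{\partial F}{\partial\log\mu}=y-\rho,\qquad
2\frac{\partial F}{\partial\xi}=y(y-1)-2y\rho+\rho^2+\frac{\xi\rho^2}{1+\xi\rho}.
\end{equation}
These formulas extend to $\xi=0$, where $F$ is the Poisson log-likelihood. On compact sets of $(\log\mu,\xi)$ with $\xi\ge0$, the function $F$ and its first derivatives are $O(1+y^2)$.

One observation contributes $\log\{p(y\mid m)\phi(m;\eta,\xi)/\phi(m;m,s)\}$ to $\log\pv$. Using $s/\xi=1-\rho s$, this equals $F-R$, where
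\[
R=\rho\,\chi(s),\qquad\chi(s)=e^{-s/2}-1+s/2,\qquad0\le R\le\rho s/2\le1/2 .
\]
Hence, for either evaluation point of $\sigma^2$,
\begin{equation}\label{eq:gap}
\log\pv=\mathrm{ELBO}-\sum_iR_i+O(1).
\end{equation}

\emph{Step 3: localization of the fits.} Let $S$ be $S^-$ or $S^+$. Write $\mu=\varepsilon\lambda$ with $\lambda=\exp(a_0+x^\top\beta)$, and use $(a_0,\beta,\xi)$ as parameters. Put $\Psi=\E F$, and let $f_*$ be the true probability function of $y$ given $x$. We first show that
\begin{equation}\label{eq:near}
\E\log f_*-C\varepsilon^2\le\sup_{\Theta_S}\Psi\le\E\log f_* .
\end{equation}
The upper bound holds because $F\le\log f$. For the lower bound, note that
\[
f_*(y)\le(\mu^*)^ye^{\sigma^2y(y-1)/2}/y!,\qquad\log f_*(0)\le-\mu^*+C\varepsilon^2 .
\]
So the Kullback--Leibler divergence of $f_*$ from $\mathcal P(\mu^*)$ is $O(\varepsilon^2)$. Replacing the Poisson mean by $\varepsilon\lambda^\circ$ costs a further $O(\varepsilon b^2)=O(\varepsilon^2)$. Taking $\lambda=\lambda^\circ$ and $\xi\downarrow0$ proves \eqref{eq:near}.

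Let $\tilde\theta$ maximize $J^G$ over $\Theta_S\cap B_n$. For any fixed $\theta\in\Theta_S$,
\begin{equation}\label{eq:cmp}
\ell(\tilde\theta)\ge\sum_iF_i(\tilde\theta)\ge\sum_iF_i(\theta)-O(\log n).
\end{equation}
By \eqref{eq:near}, the law of large numbers and \eqref{eq:global}, we have $D(\tilde\theta)\le C\varepsilon^2n$ with high probability.

Choose a fixed $\delta>0$ so small that the smallest eigenvalue of $n^{-1}\sum w_iw_i^\top$ stays above a positive constant after deleting any $\delta n$ terms. For all but $\delta n$ indices, the Hellinger distance between the fitted and true laws is at most $C\varepsilon$. For such an index and small $\varepsilon$, the fitted law has $\Pr(y\ge1)\asymp\varepsilon$ and $\Pr(y\ge2)\le C\varepsilon^2$.

Now $\Pr(y\ge j\mid z)\asymp\min(1,e^z)^j$ for $j=1,2$. Under the fitted law, $\min(1,e^z)$ therefore has mean of order $\varepsilon$ and second moment $O(\varepsilon^2)$. The Paley--Zygmund and Markov inequalities give $\Pr(|z-\log\varepsilon|\le C)\ge c$. As $z$ is normal, this forces $\tilde\xi\le C$ and $|\tilde\eta_i-\log\varepsilon|\le C$. By the choice of $\delta$, the point $(\tilde a_0,\tilde\beta,\tilde\xi)$ lies with high probability in a compact set $\mathcal K\subset\{\xi\ge0\}$ that does not depend on $(\varepsilon,b,\beta^\circ)$.

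On $\mathcal K$, the averages of $F_i$ and $R_i$ converge uniformly in probability to $\Psi$ and $\E R$. By \eqref{eq:cmp}, the set $\mathcal A_S$ of points of model $S$ in $\mathcal K$ at which $\Psi$ equals $\sup_{\Theta_S}\Psi$ is nonempty. Moreover, the distance from $\tilde\theta$ to $\mathcal A_S$ tends to zero in probability.

\emph{Step 4: the limits of the fits.} On $\mathcal K$ and for $y\le2$, \eqref{eq:rho} gives
\[
\rho=\mu e^{\xi y}-(\xi+\xi^2/2)\mu^2e^{2\xi y}+O(\varepsilon^3).
\]
Given $x$, the true law has mean $\mu^*$ and second factorial moment $(\mu^*)^2e^{\sigma^2}$. It also satisfies
\[
\Pr(y=1)=\mu^*+O(\varepsilon^2),\qquad\Pr(y\ge2)=O(\varepsilon^2),\qquad\E[y^2;\,y\ge3]=O(\varepsilon^3).
\]
Insert these facts in \eqref{eq:dF}. With $w_S=(1,x_S^\top)^\top$, the first-order conditions at a point of $\mathcal A_S$ become
\begin{align}
\E[w_S(\lambda^*-\lambda)]&=\varepsilon\,\E\big[w_S\{(e^\xi-1)\lambda\lambda^*-(\xi+\xi^2/2)\lambda^2\}\big]+O(\varepsilon^2),\label{eq:E1}\\
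e^{\sigma^2}\E(\lambda^*)^2&=2e^\xi\,\E\lambda\lambda^*-(1+\xi)\,\E\lambda^2+O(\varepsilon).\label{eq:E2}
\end{align}
The boundary $\xi=0$ does not occur, because there
\[
2\varepsilon^{-2}\partial_\xi\Psi=(e^{\sigma^2}-1)\E(\lambda^*)^2+\E(\lambda-\lambda^*)^2+O(\varepsilon)>0 .
\]

The map $(a_0,\beta_S)\mapsto\E[w_S\lambda]$ is the gradient of a function that is strongly convex on compact sets. For $S^+$, \eqref{eq:E1} therefore gives $\lambda=\lambda^*\{1+O(\varepsilon)\}$. For $S^-$, the function $\lambda^*e^{-b\tilde x}$ belongs to the model, and it makes the left side of \eqref{eq:E1} of order $b^2=O(\varepsilon)$. Hence $\lambda=\lambda^*\{1-b\tilde x+O(\varepsilon)\}$ in that case. Now \eqref{eq:E2} reads
\[
2e^\xi-1-\xi=e^{\sigma^2}+\mathbf 1\{S=S^-\}\,\frac{2bQ(e^\xi-1-\xi)}{\E(\lambda^\circ)^2}+O(\varepsilon).
\]
The left side has derivative at least one. With $\xi_0$ from \eqref{eq:xi0}, we conclude that
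\begin{equation}\label{eq:xi}
\xi=\xi_0+O(\varepsilon)\ \text{ on }\mathcal A_{S^+},\qquad
\xi=\xi_0+\gamma bQ+O(\varepsilon)\ \text{ on }\mathcal A_{S^-},
\end{equation}
where
\[
\gamma=\frac{2(e^{\xi_0}-1-\xi_0)}{(2e^{\xi_0}-1)\,\E(\lambda^\circ)^2}>0 .
\]
In particular, with high probability every maximizer $\tilde\theta$ is interior to $B_n$. The fit $\hat\theta_S$ is then such a maximizer, and $n^{-1}\mathrm{ELBO}_S\to\sup_{\Theta_S}\Psi$ in probability. Since $2e^\xi-1-\xi>e^\xi$ for $\xi>0$, we have $\xi_0<\sigma^2$. This proves (c) for small $\varepsilon$.

\emph{Step 5: part (a).} For $y=0$ we have $R=\mu\chi(\xi)+O(\varepsilon^2)$. For $y=1$ we have $R=O(\varepsilon)$, and always $R\le1/2$. With the intercept equation in \eqref{eq:E1}, this gives
\[
\E R=\varepsilon\chi(\xi)\,\E\lambda^*+O(\varepsilon^2)\quad\text{on }\mathcal A_S .
\]
By \eqref{eq:near} and \eqref{eq:xi}, the value of $\Psi-\E R$ at any point of $\mathcal A_{S^-}$ minus its value at any point of $\mathcal A_{S^+}$ is
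\[
-\varepsilon\,bQ\,\gamma\,\chi'(\xi_0)\,\E\lambda^*+O(\varepsilon^2),\qquad\chi'(\xi_0)=\tfrac12(1-e^{-\xi_0/2})>0 .
\]
This is at least $c\varepsilon^{3/2}$ if $bQ<0$, $\sqrt\varepsilon<|b|<2\sqrt\varepsilon$ and $\varepsilon$ is small. These conditions define a nonempty open set of $(\alpha^*,\beta^*)$. Together with \eqref{eq:gap} and Step~3, this proves (a).

\emph{Step 6: part (b).} Let $b=0$, and suppose that $\Psi$ has the same supremum in both models. A point of $\mathcal A_{S^-}$ then satisfies \eqref{eq:E1} for $S^+$. It therefore satisfies that equation with $\tilde x$ in place of $w_S$.

At this point $\lambda=\lambda^\circ\{1+\varepsilon t(x_-)+O(\varepsilon^2)\}$, where $t$ is affine with bounded coefficients. Since $\E[\lambda^\circ\tilde x\,t]=0$, the equation reduces to
\[
\varepsilon\,(e^{\xi_0}-1-\xi_0-\xi_0^2/2)\,Q=O(\varepsilon^2).
\]
This is impossible for small $\varepsilon$. So $\sup_{\Theta_{S^+}}\Psi>\sup_{\Theta_{S^-}}\Psi$ for all small $\varepsilon$ and all $\beta^\circ$ in the ball, which proves (b). \qed

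\end{document}
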